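# The Effective Radius of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective radius of a ReLU network is the half-width of the smallest box centered at the origin that meets all of its linear regions. Lezeau, Walker, Cao, Bhatia and Monod introduced this quantity and bounded it from above using Hoffman constants of tropical representations. We determine its typical size and show that it is governed by the number of linear regions. For a He-initialized network of any fixed depth, with $n$ inputs and $N\to\infty$ neurons, the number of regions missed by the box of half-width $\tau\binom Nn$ is asymptotically Poisson with an explicit mean. The effective radius therefore has a Fréchet limit law. For an arbitrary network with bounded layer norms, perturbed by Gaussian noise, the radius and the number of regions have the same order when $n$ is fixed. Their logarithms agree asymptotically whenever $n$ is negligible compared with the width. When the input dimension is at least twice the width, the radius at initialization is bounded for one hidden layer and exponential in the width for two or more.

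## 1 Introduction

A ReLU network divides its input space into linear regions, and their number is a standard measure of expressivity. Several exact methods for counting or drawing these regions work inside a box (Serra et al., 2018; Humayun et al., 2023). Their output accounts for the whole network only if the box meets every region.

Lezeau et al. (2024) asked how large such a box must be, and called the answer the *minimal effective radius* $R_f$. Starting from the tropical representation of a network (Zhang et al., 2018), they bounded $R_f$ in terms of Hoffman constants (Hoffman, 1952). Their bound depends on the chosen representation and is evaluated by a combinatorial search. It leaves open how $R_f$ grows with width, depth and input dimension, and whether a better representation could certify a small box.

In this work we answer these questions for random and randomly perturbed networks of fixed depth. The box must be roughly as wide as the number $\mathcal N_f$ of linear regions. The reason is that any $n$ neurons can be nearly parallel at infinity, and each such coincidence cuts off one remote region.

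**Contributions.** Consider networks with $n$ inputs, $L$ hidden layers of width $m$, and $N=Lm$ neurons.

- **A limit law at every depth.** At He initialization with $n$ and $L$ fixed,
$$\mathbb P\Big(R_f\le\tau\tbinom Nn\Big)\longrightarrow e^{-\kappa/\tau}$$
for an explicit $\kappa=\kappa_{n,L}$. The number of missed regions is asymptotically Poisson (Theorem 9).
- **Arbitrary weights.** Take any network with bounded layer norms, trained or not, and add Gaussian noise of any fixed relative size. For $n$ up to a small multiple of $m$, both $R_f$ and $\mathcal N_f$ are of size $(m/n)^ne^{O(n)}$ (Theorem 14).
- **A depth dichotomy.** At initialization with $n\ge2m$ and $\log n=o(m)$, we have $R_f\le2$ for $L=1$ and $R_f=e^{\Theta(m)}$ for $L\ge2$ (Theorem 17). All our lower bounds apply to the Hoffman bound of every tropical representation (Corollary 18).

Section 2 fixes the model and collects tools. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their scope.

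**Related Work.** Hanin and Rolnick (2019a,b) bounded the expected number of regions per unit volume. Kogan et al. (2025) and Özkan and Hirsch (2026) computed the limiting intensity of breakpoints for one-dimensional inputs, and the latter also computed the expected boundary volume in bounded domains of higher dimension. The covariances $Q_\ell$ below appear in their formulas. These results concern first moments and do not locate the farthest region. We know of no earlier determination of the growth of $R_f$ for deep networks.

More is known about independent hyperplanes, which correspond to one hidden layer. Following Devroye and Toussaint (1993), Baci et al. (2020) proved a Poisson limit for the remote intersection points of Poisson hyperplanes. The case $L=1$ of Theorem 9 is a Gaussian analogue of their result. Shmalo (2026) and Yang et al. (2026) studied the least singular value over all square row submatrices of a tall random matrix and found its exponential rate. Our Proposition 13 uses hyperplane normals in a similar way; it allows arbitrary means but does not give the exact rate. In a deep network the boundaries are bent and dependent, and a vertex need not be the nearest point of any region. Handling these features is the main task here.

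We also borrow two techniques. Stability estimates for Jacobians of random networks appear in Hand and Voroninski (2018) and Allen-Zhu et al. (2019). Poisson approximation through conditional probabilities is due to Freedman (1974) and Serfling (1975).

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_k$ for the $k$th largest singular value, and $|a\wedge b|$ for the area of the parallelogram spanned by $a,b$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. "With high probability" (w.h.p.) refers to $m\to\infty$.

### 2.1 Networks and Their Effective Radius

We use homogeneous coordinates. For $p=(x,t)\in\mathbb R^n\times\mathbb R$ and $1\le\ell\le L$, set
$$h^1(p)=p,\qquad z^\ell(p)=\Theta_\ell h^\ell(p)\in\mathbb R^m,\qquad h^{\ell+1}(p)=\big(\sqrt{2/m}\;z^\ell(p)_+,\;t\big).$$
The network is the scalar function $f(x)=\Theta_{L+1}h^{L+1}(x,1)$. The last column of each $\Theta_\ell$ holds the biases.

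Number the neurons $1,\dots,N$ layer by layer. Neuron $i$ lies in layer $\ell(i)$, has parameter row $\theta_i$, and has preactivation $z_i=\langle\theta_i,h^{\ell(i)}\rangle$. Write $z_S=(z_i)_{i\in S}$. These maps are positively homogeneous, so we identify an input $x$ with $(x,1)/|(x,1)|\in\mathbb S^n$. The *equator* $t=0$ represents infinity.

**Definition 1** (Lezeau et al., 2024). A *linear region* is maximal among the closures of nonempty connected open sets on which $f$ is affine. The *effective radius* $R_f$ is the least $r$ such that $[-r,r]^n$ meets every linear region.

Moving the center of the box to a data point $x$ changes the radius by at most $\|x\|_\infty$.

**Definition 2.** A network is *Gaussian* if all entries of all $\Theta_\ell$ are independent $N(0,1)$ variables. It is *$(K,\sigma)$-smoothed* if $\Theta_\ell=M_\ell+\sigma G_\ell$, where $\sigma>0$, the $G_\ell$ are independent standard Gaussian matrices, and the $M_\ell$ are deterministic with $\|M_\ell\|\le K\sqrt m$.

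He initialization, with weight variance $2/\text{fan-in}$ and bias variance $\sigma_b^2>0$, is the Gaussian model with rescaled input and output. The rescaling multiplies $R_f$ by $\sigma_b\sqrt{n/2}$. The smoothed model follows Spielman and Teng (2004).

### 2.2 Activation Regions and Vertices

For a *pattern* $A\subseteq[N]$, replace the ReLU by the identity at neurons in $A$ and by zero elsewhere. This turns each $z_i$ into a linear form $z_i^A$. Let
$$P_A=\{x:\ z_i^A(x,1)\ge0\text{ for }i\in A,\ \ z_i^A(x,1)\le0\text{ for }i\notin A\}.$$
By induction on the layers, $z=z^A$ on $P_A$, and using $z$ in place of $z^A$ defines the same set. The full-dimensional $P_A$ are the *activation regions*. We call $P_A$ *live* if $A$ meets every layer. A *vertex* is a vertex of some activation region.

Let $J^\ell(p)$ be the matrix of the linear map that replaces $h^\ell$ under the pattern $\{i:z_i(p)>0\}$, and put $\nabla z_i(p)=J^{\ell(i)}(p)^\top\theta_i$. Then
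$$h^\ell(p)=J^\ell(p)p,\qquad z_i(p)=\langle\nabla z_i(p),p\rangle$$
everywhere. These are the true derivatives almost everywhere on any segment, on $\mathbb S^n$, and on the equator.

The following genericity facts are standard in substance; compare Hanin and Rolnick (2019b).

**Lemma 3.** *In either model, the following hold almost surely.*

(a) *Every linear region is a union of activation regions, and every live activation region is a linear region.*

(b) *At most $n$ neurons vanish at any input, and the vertices are the inputs where exactly $n$ vanish. If $S$ is the set vanishing at a vertex $v$, then $x\mapsto z_S(x,1)$ is a homeomorphism near $v$. In particular, exactly $2^n$ activation regions contain $v$.*

(c) *If $n\le m$, every activation region has a vertex.*

*Proof.* (a) The first claim follows from maximality. The gradient of $f$ on $P_A$ is a polynomial in the parameters whose monomials are the input–output paths through $A$. A live pattern is determined by its set of paths. Its gradient therefore differs almost surely from that of every other pattern.

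(b) Fix $A$ and the weights. The constant terms of the forms $z_i^A(\cdot,1)$ are a unitriangular function of the biases, so they have a joint density. Hence, almost surely, any family of these forms with a common zero has independent linear parts. This proves the first sentence.

Near $v$ the neurons outside $S$ keep their signs. Thus $z_S=y(x)+B(z_S)_+$, with $y$ affine and $B$ strictly lower triangular. The map $w\mapsto w-Bw_+$ is a homeomorphism of $\mathbb R^n$. Also, $y$ is a unitriangular transform of $z_S^A$ for any region $P_A\ni v$, so $y$ is invertible.

(c) The first-layer weight matrix has rank $n$, so no region contains a line. ∎

### 2.3 Probabilistic Tools

Let $\Sigma$ be a $k$-dimensional sphere and let $Z:\Sigma\to\mathbb R^k$ be Lipschitz. Call a zero *stable* if it is isolated and has nonzero local degree. Every sufficiently small value is attained near a stable zero. If a measurable set $\Omega$ contains neighborhoods of $\nu$ stable zeros, the area formula gives
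$$\nu\le\liminf_{\varepsilon\to0}\,(2\varepsilon)^{-k}\int_\Omega\mathbf 1\{\|Z(p)\|_\infty\le\varepsilon\}\,|\det DZ(p)|\,dp.\tag{1}$$
By Lemma 3(b), a vertex is a stable zero of $z_S$ on $\mathbb S^n$.

We use standard concentration and net bounds (Vershynin, 2018), the Kac–Rice formula for Gaussian linear maps (Azaïs and Wschebor, 2009), and the following two results.

- **Wendel (1962).** The probability that $k$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a common open linear half-space is $\mathbb P(\mathrm{Bin}(k-1,\frac12)\le d-1)$.
- **Edelman (1988).** A $d\times d$ standard Gaussian matrix satisfies $\mathbb P(s_d\le\varepsilon)\le\varepsilon\sqrt d$.

## 3 The Limit Law at Initialization

In this section the network is Gaussian, and $n$, $L$ and $\tau>0$ are fixed. Put $r=\tau\binom Nn$. A point is *far* if it lies outside $[-r,r]^n$, and a region is *far* if all its points are. Define
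$$\kappa=\sqrt{2/\pi}\;\,\mathbb E\|u\|_\infty\;\,\mathbb E\Big(\sum_{j=1}^n\ell_jg_j^2\Big)^{1/2},\tag{2}$$
where $u$ is uniform on $\mathbb S^{n-1}$, the $\ell_j$ are uniform on $\{1,\dots,L\}$, the $g_j$ are standard Gaussian, and all are independent.

We first match far regions with far vertices. We then count far vertices by adding one neuron at a time.

### 3.1 Local Linearization

Set $\delta=m^{-1/2}$, $\omega=m^{-1/5}$ and $Q_\ell=\operatorname{diag}(1,\dots,1,\ell)\in\mathbb R^{(n+1)\times(n+1)}$. The symbol $\Lambda$ denotes a factor of the form $C(\log m)^C$.

**Lemma 4.** *With high probability, the following hold for all $p,q\in\mathbb S^n$, all $\ell\le L+1$ and all neurons $i$.*

(a) $\|J^\ell(p)^\top J^\ell(p)-Q_\ell\|\le\omega$ *and* $|\nabla z_i(p)|\le\log m$.

(b) *If $|p-q|\le10\delta$, then $\|J^\ell(p)-J^\ell(q)\|\le\omega$ and $|\nabla z_i(p)-\nabla z_i(q)|\le\omega$.*

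(c) *If $\ell\ge2$ and $|p-q|\ge m^{-2}$, then $|h^\ell(p)\wedge h^\ell(q)|\ge c|p-q|$.*

*Proof.* We prove (a) and (b) by induction on $\ell$, with the smaller bound $\Lambda\delta^{1/2}$ in place of $\omega$. We have $J^1=I$. Condition on the layers before $\ell$ and assume the bounds for $J^\ell$.

A family of $m$ linear forms on $\mathbb R^{n+1}$ has $O(m^{n+1})$ sign vectors, so $J^\ell$ takes at most $m^C$ values. By a union bound, w.h.p.
$$|\nabla z_i(p)|\le\log m,\qquad|\nabla z_i(p)-\nabla z_i(q)|\le\|J^\ell(p)-J^\ell(q)\|\log m$$
for all $p,q$ and all $i$ in layer $\ell$.

Take a $\delta$-net of $\mathbb S^n$ of size $m^C$. At a net point $p_0$, the $z_i(p_0)$ in this layer are independent Gaussians of variance at least $1/2$. By Chernoff's inequality, w.h.p. at every net point at most $\Lambda\delta m$ of them satisfy $|z_i(p_0)|\le11\delta\log m$. The others have constant sign within distance $11\delta$ of $p_0$. Summing squared row norms gives, for $|p-q|\le10\delta$,
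$$\|J^{\ell+1}(p)-J^{\ell+1}(q)\|^2\le\tfrac2m\big(m\Lambda\delta+\Lambda\delta m\log^2m\big)\le\Lambda\delta .$$

At a net point we also have
$$(J^{\ell+1})^\top J^{\ell+1}=e_{n+1}e_{n+1}^\top+\frac2m\sum_{\ell(i)=\ell}\mathbf 1\{z_i>0\}\,\nabla z_i\nabla z_i^\top .$$
By the symmetry $\theta_i\mapsto-\theta_i$, the second term has mean $(J^\ell)^\top J^\ell$. By Bernstein's inequality, w.h.p. it is within $\Lambda m^{-1/2}$ of its mean at all net points. The previous display extends the resulting bound to all $p$ and completes the induction.

For (c), fix unit vectors $a,b$ at angle $\varphi$ and a standard Gaussian matrix $\Theta$ with $m$ rows. We claim that
$$|(\Theta a)_+\wedge(\Theta b)_+|\ge cm\varphi$$
with probability $1-O(e^{-cm})$. Each row gives a pair of values $(g,\,g\cos\varphi+g'\sin\varphi)$ with $g,g'$ independent standard Gaussians. If $\varphi\le\pi/2$, a row with $(g,g')\in[2,3]\times[0,1]$ and a row with $(g,g')\in[0,1]\times[2,3]$ give a $2\times2$ minor of at least $3\sin\varphi$. If $\varphi>\pi/2$, a row with first value at least $1$ and second value negative, together with a row of the opposite kind, gives a minor of at least $1$. In both cases there are $cm$ rows of each kind with probability $1-O(e^{-cm})$. Summing squared minors proves the claim.

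Apply the claim layer by layer to all pairs in an $m^{-3}$-net. By (a), the maps $h^\ell$ are $C$-Lipschitz and have norm between $c$ and $C$ on $\mathbb S^n$, so (c) follows. ∎

Let $\mathcal E$ be the event in Lemma 4. On $\mathcal E$ every $J^\ell(p)$ has full column rank, so every activation region is live. Activation regions and linear regions then coincide.

### 3.2 Far Vertices

Lemma 4 suggests comparing the neurons with independent linear forms $\gamma_i\sim N(0,Q_{\ell(i)})$. Write $\gamma_S$ for the matrix with rows $\gamma_i$, $i\in S$.

If $|S|=n$, let $x_S$ solve $\gamma_S(x_S,1)=0$. If $|T|=n-1$, the kernel of $\gamma_T$ is spanned by $(u,0)$ and $(y,1)$, where $|u|=1$ and $y\perp u$. We set
$$w_\ell(\gamma_T)=\|u\|_\infty\sqrt{|y|^2+\ell},\qquad\lambda_i=\frac2{\pi r}\sum_{\substack{T\subseteq[i-1]\\|T|=n-1}}\mathbb E\,w_{\ell(i)}(\gamma_T).$$
For $n=1$ this means $T=\varnothing$, $u=\pm1$ and $y=0$.

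**Lemma 5.** *We have $\lambda_i\le C/m$. Both $\sum_i\lambda_i$ and $\sum_{|S|=n}\mathbb P(\|x_S\|_\infty>r)$ converge to $\kappa/\tau$.*

*Proof.* Write $\gamma_S=(G\mid b)$. By rotation invariance, $x_S=-G^{-1}b$ has the law of $|b|\,u'/|g|$, where $u'$ is uniform on $\mathbb S^{n-1}$, $g\sim N(0,1)$, and $b,u',g$ are independent. Hence
$$\lim_{r\to\infty}r\,\mathbb P(\|x_S\|_\infty>r)=\sqrt{2/\pi}\;\mathbb E\|u'\|_\infty\,\mathbb E|b| .$$

Now write $S=T\cup\{i\}$ with $i=\max S$. Then $x_S=y+\zeta\sqrt{|y|^2+\ell(i)}\,u$, with $\zeta$ standard Cauchy and independent of $\gamma_T$. So $r\,\mathbb P(\|x_S\|_\infty>r\mid\gamma_T)$ tends to $\frac2\pi w_{\ell(i)}(\gamma_T)$ and is at most $C(1+|y|)$. This bound is integrable, because $|y|$ has the law of $|b_T|$ divided by an independent $\chi_2$ variable. The displayed limit therefore also equals $\frac2\pi\mathbb Ew_{\ell(i)}(\gamma_T)$.

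The law of $\gamma_S$ depends only on the layers of its neurons. For a uniformly random $S$ in random order, these layers are asymptotically independent and uniform. Summing over $S$ gives both limits. The bound on $\lambda_i$ holds because there are $O(m^{n-1})$ sets $T$. ∎

We need to exclude two kinds of degeneracy. For an $n\times(n+1)$ matrix $\Gamma=(G\mid b)$, let $G_{-j}$ be $G$ without row $j$, and put
$$d(\Gamma)=\min\big\{s_n(\Gamma),\ \|\Gamma\|^{-1},\ s_{n-1}(G_{-1}),\dots,s_{n-1}(G_{-n})\big\},$$
omitting the terms $s_{n-1}$ when $n=1$. A vertex $v$ with vanishing set $S$ is *$\eta$-degenerate* if $d(\nabla z_S(v,1))<\eta$.

For $n\ge2$, an *end* is a pair $(T,e)$ where $|T|=n-1$ and $e$ is a stable zero of $z_T$ restricted to the equator. It is *crowded* if $|z_j(e)|\le m^{-4/3}$ for some $j\notin T$.

**Lemma 6.** *Let $X$ count far vertices, and let $X_\eta$ count those that are $\eta$-degenerate.*

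(a) $\limsup_m\mathbb E[X\mathbf 1_{\mathcal E}]\le\kappa/\tau$.

(b) $\lim_{\eta\to0}\limsup_m\mathbb E[X_\eta\mathbf 1_{\mathcal E}]=0$.

(c) *For $n\ge2$, w.h.p. there are $o(m^{n-1})$ crowded ends.*

*Proof.* Fix $p$ and a set $S$ of $n$ neurons, and put $\rho=\sqrt{1+\omega}$. Given the earlier layers, the gradients in layer $\ell$ are independent centered Gaussians with covariance $J^\ell(p)^\top J^\ell(p)$. When this covariance is within $\omega$ of $Q_\ell$, their density is at most $1+O(\omega)$ times that of $N(0,\rho^2Q_\ell)$. Integrating out the layers from last to first gives, for every measurable $F\ge0$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}F(\nabla z_S(p))\big]\le(1+O(\omega))\,\mathbb EF(\rho\gamma_S).\tag{3}$$

(a) Far points form the set $\Omega=\{(x,t)\in\mathbb S^n:0<t<\|x\|_\infty/r\}$. The integrand of (1) for $Z=z_S$ is a function of $p$ and $\nabla z_S(p)$. By (1), Fatou's lemma and (3), the set $S$ contributes to $\mathbb E[X\mathbf 1_{\mathcal E}]$ at most $1+O(\omega)$ times
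$$\int_\Omega\psi_S(p)\;\mathbb E\Big[\big|\det(\gamma_S|_{p^\perp})\big|\ \Big|\ \gamma_Sp=0\Big]\,dp,\tag{4}$$
where $\psi_S(p)$ is the density of $\gamma_Sp$ at $0$. The factor $\rho$ cancels as $\varepsilon\to0$. By the Kac–Rice formula, (4) equals $\mathbb P(\|x_S\|_\infty>r)$. Now apply Lemma 5.

(b) For large $m$, Lemma 4(b) gives $d(\nabla z_S)\le2\eta$ near an $\eta$-degenerate vertex. The same argument therefore applies with a factor $\chi(d(\gamma_S)/\eta)$ inside the expectation in (4), where $\chi$ is continuous and $\mathbf 1_{[0,3]}\le\chi\le\mathbf 1_{[0,4]}$.

Call the new integrand $\Phi_\eta(p)$. It is continuous, so $r\int_\Omega\Phi_\eta\to\int_{\mathbb S^{n-1}}\|u\|_\infty\Phi_\eta(u,0)\,du$. Conditioned on $\gamma_S(u,0)=0$, the restriction of $\gamma_S$ to $u^\perp\times\mathbb R$ has a density, so $d(\gamma_S)>0$ almost surely. The limit thus tends to $0$ with $\eta$. Sum over the $r/\tau$ sets $S$, which give only finitely many laws.

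(c) Apply (1) to $z_T$ on the subset $\{|z_j|\le2m^{-4/3}\}$ of the equator, and apply (3) to $T\cup\{j\}$. Each pair $(T,j)$ contributes $O(m^{-4/3})$ to the expected number of crowded ends on $\mathcal E$. The total is $O(m^{n-4/3})$, and Markov's inequality finishes the proof. ∎

**Lemma 7.** *Fix $\eta>0$ and let $m$ be large. On $\mathcal E\cap\{X_\eta=0\}$, the number of far linear regions equals $X$.*

*Proof.* Constants here may depend on $\eta$. Let $v$ be a far vertex with vanishing set $S$, and put $u=v/|v|$ and $t_v=1/|v|<1/r$. Use coordinates $q=(u+\xi,t)$ with $\xi\perp u$. For $t>0$ this point represents $x=(u+\xi)/t$, and $q_v=(u,t_v)$ represents $v$. Write $\Delta=|q-q_v|$.

Let $\Gamma=(G\mid b)=\nabla z_S(q_v)$. Since $\Gamma q_v=0$, we have $Gu=O(t_v)$. So the restriction $\Gamma'$ of $\Gamma$ to $u^\perp\times\mathbb R$ and the restrictions $G'_{-j}$ of $G_{-j}$ to $u^\perp$ are square matrices with singular values in $[\eta/2,1/\eta]$. By Cramer's rule, the coordinate $t$ is a combination of the rows of $\Gamma'$ with coefficients $\beta_j$ satisfying
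$$c\le|\beta_j|=|\det G'_{-j}|/|\det\Gamma'|\le C.$$
For $\Delta\le\delta$, Lemma 4(b) gives $z_S(q)=\Gamma'(q-q_v)+O(\omega\Delta)$. Hence
$$t-t_v=\sum_{j\in S}\beta_jz_j(q)+O(\omega\Delta),\qquad\sum_{j\in S}|\beta_jz_j(q)|\ge c\Delta.\tag{5}$$

Let $P_v$ be the region at $v$ on which $\beta_jz_j\le0$ for all $j\in S$. By (5), its points with $\Delta\le\delta$ satisfy $0<t\le t_v-c\Delta$, so $\Delta\le C/r<\delta$. As $P_v$ is connected, these inequalities hold on all of $P_v$. Because $t_v\to0$ and $\|u\|_\infty\ge n^{-1/2}$, every $x\in P_v\setminus\{v\}$ satisfies
$$\|x\|_\infty\ge\frac{\|u\|_\infty-\Delta}{t_v-c\Delta}>\frac{\|u\|_\infty}{t_v}=\|v\|_\infty .$$
Thus $P_v$ is far and $v$ is its unique nearest point. In particular, $v\mapsto P_v$ is injective.

Conversely, let $P$ be a far region and let $v$ be a vertex of $P$ with least $\ell^\infty$ norm. Suppose $P\ne P_v$. Then $\beta_jz_j\ge0$ on $P$ for some $j\in S$. Follow the edge of $P$ from $v$ on which the other neurons of $S$ vanish. While $0<\Delta\le\delta$, (5) gives $t\ge t_v+c\Delta$, so
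$$\|x\|_\infty\le\frac{\|u\|_\infty+\Delta}{t_v+c\Delta}<\|v\|_\infty.$$
Since $P$ is far, we also have $t\le2/r$, and therefore $\Delta\le C/r<\delta$. The displayed bound thus holds along the whole edge. The edge is bounded and ends at a vertex of smaller norm, a contradiction. ∎

### 3.3 Adding One Neuron at a Time

Let $B_i$ be the event that $z_i$ and some $n-1$ earlier neurons have a common far zero. This event depends only on $\theta_1,\dots,\theta_i$. By Lemma 3(b), $X\ge\sum_i\mathbf 1_{B_i}$. Put
$$\hat\lambda_i=\mathbb P(B_i\mid\theta_1,\dots,\theta_{i-1}).$$

**Proposition 8.** $\sum_i\mathbb E(\lambda_i-\hat\lambda_i)_+\to0$.

*Proof.* Since $\lambda_i\le C/m$, it suffices to show for each $\varepsilon>0$ that $\hat\lambda_i\ge\lambda_i-\varepsilon/m$ w.h.p., uniformly in $i$. We will find many unbounded edges formed by earlier neurons and estimate the chance that neuron $i$ cuts one of them far away.

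Write $\ell=\ell(i)$ and fix a small $\eta>0$, on which constants may depend. Assume first that $n\ge2$.

*Step 1: independent local models.* Cut the boundary of $[-1,1]^n$ into congruent cubes with side of order $\delta$. Shrink each by the factor $1-\eta$ and project radially to the equator. This gives $O(\delta^{1-n})$ *patches* of diameter at most $\delta$ and mutual distance at least $c\delta$. The uncovered fraction of the equator tends to $0$ with $\eta$, uniformly in $m$.

Fix a patch $\Pi$ and a point $p_\Pi\in\Pi$. Use an orthonormal basis that starts with $p_\Pi$ and ends with $e_{n+1}$. For each layer $k$, factor $J^k(p_\Pi)=O_kR_k$, where $O_k$ has orthonormal columns and $R_k$ is upper triangular with nonnegative diagonal. For $j$ in layer $k$, define
$$\gamma_j^\Pi=Q_k^{1/2}O_k^\top\theta_j .$$
Since $O_k$ depends only on earlier layers, these vectors have exactly the joint law of the $\gamma_j$. On $\mathcal E$ we have $R_k=Q_k^{1/2}+O(\omega)$. Using triangularity for the second identity, we obtain
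$$\nabla z_j(p_\Pi)=\gamma_j^\Pi+O(\omega|\gamma_j^\Pi|),\qquad z_j(p_\Pi)=(1+O(\omega))\langle\gamma_j^\Pi,p_\Pi\rangle.\tag{6}$$

*Step 2: a law of large numbers.* Let $T\subseteq[i-1]$ have size $n-1$, and write $\gamma_T^\Pi=(G\mid b)$. Call $(\Pi,T)$ *admissible* if $s_{n-1}(G)\ge\eta$, $\|\gamma_T^\Pi\|\le1/\eta$, and the kernel of $\gamma_T^\Pi$ contains a point $(u,0)\in\Pi$. Let $W_\Pi$ be the sum of $w_\ell(\gamma_T^\Pi)$ over admissible $T$. Each summand lies in $[n^{-1/2},C]$.

Admissibility forces $|\langle\gamma_j^\Pi,p_\Pi\rangle|\le\delta/\eta$ for every $j\in T$. These are independent events of probability $O(\delta)$. Summands indexed by disjoint sets are independent, so
$$\operatorname{Var}W_\Pi\le C\sum_{k=1}^{n-1}(m\delta)^{2(n-1)-k}\le C(m\delta)^{2n-3}.$$
Summing standard deviations shows that $W=\sum_\Pi W_\Pi$ satisfies $\mathbb E|W-\mathbb EW|=o(m^{n-1})$.

The kernel direction $\pm u$ is uniform and $w_\ell(\gamma_T)$ is integrable. Therefore
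$$\lambda_i-\frac{\varepsilon}{3m}\le\frac{\mathbb EW}{\pi r}\le\lambda_i\tag{7}$$
if $\eta$ is small enough. In particular, w.h.p. there are $O(m^{n-1})$ admissible pairs.

*Step 3: admissible pairs give unbounded edges.* Work on $\mathcal E$ and fix an admissible pair, with kernel vectors $(u,0)\in\Pi$ and $(y,1)$. By (6) and Lemma 4(b), the error $E(q)=z_T(q)-\gamma_T^\Pi q$ is $O(\omega)$-Lipschitz and of size $O(\omega\delta)$ on the ball $|q-p_\Pi|\le3\delta$. For $\xi\perp u$, the equation $z_T(u+\xi,t)=0$ reads
$$\xi=ty-(G|_{u^\perp})^{-1}E(u+\xi,t).$$
Put $t_0=(1-\eta)\|u\|_\infty/r$. For $0\le t\le t_0$, the right side is a contraction of the ball $|\xi|\le\delta$. Its fixed point satisfies
$$\xi(t)=O(\omega\delta),\qquad\xi(t)-\xi(t')=(t-t')(y+O(\omega)).$$
For $0<t\le t_0$, the curve $q(t)=(u+\xi(t),t)$ consists of far zeros of $z_T$. Put $e=q(0)/|q(0)|$. Then $(T,e)$ is an end, since $\xi\mapsto z_T(u+\xi,0)$ is a small Lipschitz perturbation of an invertible linear map. The point $e$ lies within $O(\omega\delta)$ of $\Pi$, so distinct admissible pairs give distinct ends.

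Let $\theta$ be an independent copy of $\theta_i$. Let $D_e$ be the event that $\langle\theta,h^\ell(q(t))\rangle$ has opposite signs at $t=0$ and $t=t_0$. By the intermediate value theorem,
$$\hat\lambda_i\ge\mathbb P_\theta\Big(\bigcup_eD_e\Big).$$
With $J=J^\ell(p_\Pi)$, Lemma 4(b) gives
$$h^\ell(q(0))=J(u,0)+O(\omega),\qquad h^\ell(q(t_0))-h^\ell(q(0))=t_0\big(J(y,1)+O(\omega)\big).$$
By Lemma 4(a), the angle between $h^\ell(q(0))$ and $h^\ell(q(t_0))$ is $t_0(\sqrt{|y|^2+\ell}+O(\omega))$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Thus
$$\mathbb P_\theta(D_e)=(1-\eta+o(1))\,\frac{w_\ell(\gamma_T^\Pi)}{\pi r}.\tag{8}$$

*Step 4: overlaps are negligible.* Discard the crowded ends. By Lemma 6(c), w.h.p. this lowers the sum of (8) by $o(1/m)$.

The remaining points $e$ are $m^{-3/2}$-separated. Indeed, ends with the same $T$ come from different patches. If $T\ne T'$, take $j\in T'\setminus T$. Then $z_j(e')=0$ and $|z_j(e)|>m^{-4/3}$, while $z_j$ is $(\log m)$-Lipschitz.

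By volume comparison, the $k$th nearest remaining point to $e$ has distance at least $cm^{-3/2}k^{1/(n-1)}$ from it. There are $O(m^{n-1})$ points, so
$$\sum_{e'\ne e}|e-e'|^{-1}\le\Lambda m^{n-1/2}.\tag{9}$$
Outside an event of superpolynomially small probability, $D_e$ implies $|\langle\theta,h^\ell(e)\rangle|\le C(\log m)/r$. Bounding the joint Gaussian density gives
$$\mathbb P_\theta(D_e\cap D_{e'})\le\frac{\Lambda r^{-2}}{|h^\ell(e)\wedge h^\ell(e')|}.$$
For $\ell\ge2$, Lemma 4(c) and (9) bound the sum over all pairs by
$$\Lambda\,m^{n-1}\,m^{-2n}\,m^{n-1/2}=o(1/m).$$

For $\ell=1$, all earlier neurons are linear, and $|e\wedge e'|\ge c\min(|e-e'|,|e+e'|)$. The separation argument applies equally to $e$ and the points $-e'$ with $T'\ne T$, so these pairs obey the same bound. If $T'=T$, then $e'=-e$, and the two curves represent disjoint half-lines of one line. A nonzero affine function cannot vanish on both, so $D_e\cap D_{e'}=\varnothing$.

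Bonferroni's inequality, (7) and (8) now give $\hat\lambda_i\ge\lambda_i-\varepsilon/m$ w.h.p. for small $\eta$.

For $n=1$, use the two curves $q(t)=(\pm1,t)$. Formula (8) holds for each. Their overlap is empty if $\ell=1$, and has probability at most $\Lambda r^{-2}$ otherwise. The same conclusion follows. ∎

These estimates determine the limit law.

**Theorem 9** (Limit law for the effective radius). *Fix $n,L\ge1$ and $\tau>0$, and let $f$ be a Gaussian network of width $m\to\infty$. The number of linear regions disjoint from the centered box of half-width $\tau\binom Nn$ converges in distribution to a Poisson variable of mean $\kappa/\tau$, with $\kappa$ given by (2). In particular,*
$$\mathbb P\Big(R_f\le\tau\tbinom Nn\Big)\longrightarrow e^{-\kappa/\tau}.$$

*Proof.* Take independent uniform variables $U_i'$ on $[0,1]$, independent of the network. Set $U_i=\hat\lambda_iU_i'$ on $B_i$, and $U_i=\hat\lambda_i+(1-\hat\lambda_i)U_i'$ otherwise. Each $U_i$ is uniform given the past. So the $U_i$ are independent, and $B_i=\{U_i\le\hat\lambda_i\}$ almost surely.

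By Lemma 5, $Y=\#\{i:U_i\le\lambda_i\}$ converges to the stated Poisson law and is bounded in $L^2$. Hence $\mathbb E[Y\mathbf 1_{\mathcal E}]\to\kappa/\tau$. Moreover,
$$(Y-X)_+\le\#\{i:\hat\lambda_i<U_i\le\lambda_i\},$$
and the mean of the right side tends to $0$ by Proposition 8. With Lemma 6(a), we obtain
$$\mathbb E\big[|X-Y|\mathbf 1_{\mathcal E}\big]=\mathbb E\big[(X-Y)\mathbf 1_{\mathcal E}\big]+2\,\mathbb E\big[(Y-X)_+\mathbf 1_{\mathcal E}\big]\longrightarrow0 .$$
Thus $X=Y$ w.h.p. By Lemmas 6(b) and 7, w.h.p. $X$ is the number of far linear regions. ∎

For example, $\kappa_{2,1}=2\sqrt2/\pi$. For a fixed number of neurons, depth enters only through $\kappa_{n,L}$, which grows like $\sqrt L$.

## 4 Smoothed Networks

We now allow arbitrary mean weights and let the input dimension grow. In this section $L$, $K$ and $\sigma$ are fixed, and constants do not depend on $n$ or on the matrices $M_\ell$.

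### 4.1 Upper Bounds

Write $\mu_i$ for the mean of $\theta_i$.

**Lemma 10.** *There is $\alpha>0$ such that, for $n\le\alpha m$, w.h.p.*
$$\|\Theta_\ell\|\le C\sqrt m\quad\text{and}\quad|z^\ell(p)_+|\ge c\sqrt m\qquad\text{for all }\ell\le L,\ p\in\mathbb S^n.$$

*Proof.* The norm bounds are standard and make $z^\ell/\sqrt m$ a $C$-Lipschitz map. Assume the claim for earlier layers and condition on them. For fixed $p$, the vector $h=h^\ell(p)$ has norm at least $c$.

Since $|M_\ell h|^2\le K^2m|h|^2$, at least half the rows satisfy $|\langle\mu_i,h\rangle|\le2K|h|$. Each of them independently has $z_i(p)\ge|h|$ with probability at least $c$. So $|z^\ell(p)_+|\ge c\sqrt m$ with probability $1-e^{-cm}$. A union bound over a net of small constant mesh, which has at most $C^{n+1}$ points, completes the induction for small $\alpha$. ∎

Call this event $\mathcal G$. On $\mathcal G$ all activation regions are live.

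**Proposition 11.** *For $n\le\alpha m$ and $r\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{\text{vertices }v:|v|\ge r\}\big]\le\frac{(Cm/n)^n}{1+r}.$$

*Proof.* Fix $p\in\mathbb S^n$ and $0<\varepsilon\le1$, and put $\zeta_i=(2\varepsilon)^{-1}\mathbf 1\{|z_i(p)|\le\varepsilon\}\,|\nabla z_i(p)|$. Condition on the layers before $\ell$, assuming that they satisfy Lemma 10. Then $J=J^\ell(p)$ and $h=h^\ell(p)$ obey $\|J\|\le C$ and $|h|\ge c$, and the $\zeta_i$ in layer $\ell$ are independent.

Let $P$ be the orthogonal projection onto $h^\perp$. The variable $z_i(p)$ has density at most $C$ and is independent of $P\theta_i$. Also $|\nabla z_i(p)|\le C|z_i(p)|+|J^\top P\theta_i|$. In terms of the Frobenius norm,
$$\sum_{\ell(i)=\ell}\mathbb E\zeta_i\le C\big(m+\sqrt m\,\|M_\ell PJ\|_F+\sigma m\|J\|_F\big)\le Cm\sqrt n .$$
Integrating out the layers from last to first gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{|S|=n}\prod_{i\in S}\zeta_i\Big]\le\sum_{k_1+\dots+k_L=n}\ \prod_{\ell=1}^L\frac{(Cm\sqrt n)^{k_\ell}}{k_\ell!}=\frac{(CLm\sqrt n)^n}{n!}.$$
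By Hadamard's inequality, $\prod_{i\in S}\zeta_i$ dominates the normalized integrand in (1). The vertices in question lie in the strip $0<t<2/(1+r)$, whose measure is at most
$$\frac{\pi\operatorname{vol}(\mathbb S^{n-1})}{1+r}\le\frac{(C/\sqrt n)^n}{1+r}.$$
Now apply (1), Fatou's lemma and $n!\ge(n/e)^n$. ∎

### 4.2 Lower Bounds

For flat hyperplanes, a remote vertex always gives a remote chamber. Suppose $v$ is the unique common zero of $d$ affine forms $\langle a_j,x\rangle+b_j$ on $\mathbb R^d$, and write $v=\sum_j\beta_ja_j$. The full-dimensional cone
$$\{x:\ \beta_j(\langle a_j,x\rangle+b_j)\ge0\text{ for all }j\}\tag{10}$$
lies in the half-space $\langle v,x-v\rangle\ge0$. Its distance from the origin is therefore $|v|$. We find remote vertices with a second-moment estimate.

**Lemma 12.** *Let $a$ be Gaussian with covariance $\sigma^2I$, let $u_1,\dots,u_\nu$ be unit vectors, and let $r\ge1$. Suppose that events $A_k\subseteq\{|\langle a,u_k\rangle|\le1/r\}$ have probability at least $c/r$, and that*
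$$\sum_{k\ne k'}\min\big(r,|u_k\wedge u_{k'}|^{-1}\big)\le B\nu^2 .$$
*Then $\mathbb P(\bigcup_kA_k)\ge c'\min(\nu/r,1/B)$.*

*Proof.* Gaussian density bounds give $\mathbb P(A_k)\le C/r$ and $\mathbb P(A_k\cap A_{k'})\le Cr^{-2}\min(r,|u_k\wedge u_{k'}|^{-1})$. By Cauchy–Schwarz, the union has probability at least $(c\nu/r)^2/(C\nu/r+CB\nu^2/r^2)$. ∎

**Proposition 13.** *Let $n\le0.6m$, $k=\lceil0.7m\rceil$, $\nu=\binom k{n-1}$ and $1\le r\le m\nu$. With probability at least $1-e^{-cm\nu/r}-o(1)$, the first-layer arrangement has a chamber at Euclidean distance at least $r$ from the origin.*

*Proof.* Write the first-layer rows as $(a_j,b_j)$, and let $\bar a_j=\mathbb Ea_j$. Since $\sum_j|\bar a_j|^2\le K^2mn$, we can choose a set $I$ of $k$ rows with $|\bar a_j|\le2K\sqrt n$. Each $T\subseteq I$ of size $n-1$ defines a line $y_T+\mathbb Ru_T$, with $|u_T|=1$ and $y_T\perp u_T$.

For $j\in T'\setminus T$, the vector $a_j$ is independent of $u_T$ and orthogonal to $u_{T'}$. In particular,
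$$|\langle a_j,u_T\rangle|\le|a_j|\,|u_T\wedge u_{T'}|.$$
If there are two such indices $j,j'$, Hölder's inequality with exponents $3$ and $3/2$ gives
$$\mathbb E\,|u_T\wedge u_{T'}|^{-1}\le\mathbb E\left(\frac{|a_j|^2+|a_{j'}|^2}{\langle a_j,u_T\rangle^2+\langle a_{j'},u_T\rangle^2}\right)^{1/2}\le C\sqrt n .$$
If there is only one, split $a_j$ into its independent components along and orthogonal to $u_T$. This gives
$$\mathbb E\min(r,|u_T\wedge u_{T'}|^{-1})\le C\sqrt n\,(1+\log r).$$
For $n\ge3$, such pairs form a fraction $(n-1)(k-n+1)/\nu\le C/m$ of all pairs, and $\log r\le Cm$. For $n=2$ we have $\log r\le2\log m$, and for $n=1$ there are no pairs. In all cases the sum in Lemma 12 has mean at most $C\sqrt m\,\nu^2$. So w.h.p. it is at most $m^{3/4}\nu^2$. Condition on rows in $I$ for which this holds.

For each $T$, at most $m/16$ rows satisfy $|\langle\bar a_i,u_T\rangle|>4K$. Hence at least $m/6$ rows $i\notin I$ satisfy $|\langle\bar a_i,u_T\rangle|\le4K$ for at least half of the sets $T$. For these $i$ and $T$, the event
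$$|\langle a_i,u_T\rangle|\le1/r,\qquad|\langle a_i,y_T\rangle+b_i|\ge1$$
has probability at least $c/r$. On this event, hyperplane $i$ meets the line at distance at least $r$ from the origin.

By Lemma 12, each of these rows produces such a vertex with probability at least $c\min(\nu/r,m^{-3/4})$. The rows are independent, and (10) supplies the chamber. ∎

**Theorem 14** (Radius and region count). *Fix $L,K,\sigma$. There are $\alpha,c,C>0$ such that the following holds for every $(K,\sigma)$-smoothed network with $1\le n\le\alpha m$ and every $\tau\ge1$. With probability at least $1-2/\tau-o(1)$, both $R_f$ and $\mathcal N_f$ lie in the interval*
$$\big[\tau^{-1}(cm/n)^n,\ \ \tau(Cm/n)^n\big].$$
*The error term is uniform in $n$, $\tau$ and the $M_\ell$. In particular, $R_f/\mathcal N_f$ and its reciprocal are bounded in probability for fixed $n$, and*
$$\log R_f/\log\mathcal N_f\longrightarrow1\quad\text{in probability whenever }n=o(m).$$

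*Proof.* Take $\alpha\le0.6$ as in Lemma 10 and work on $\mathcal G$, where linear and activation regions coincide. Every region has a vertex, and every vertex lies in $2^n$ regions. By Proposition 11 and Markov's inequality, for large $C$ the two upper bounds fail with total probability at most $1/\tau$.

Every first-layer chamber contains a region, so $\mathcal N_f\ge\binom mn\ge(m/n)^n$. Next, $m\nu\ge(0.7m/n)^n$ in Proposition 13. Apply that proposition with $r=\max(1,cm\nu/\tau)$. It gives $R_f\ge r/\sqrt n$ outside an event of probability $e^{-\tau}+o(1)$. Absorb $\sqrt n$ into $c^n$ to obtain the lower bound.

For the last assertion, take $\tau=\log(m/n)$. ∎

Most regions are much closer than the farthest one. For fixed $n$, Proposition 11 shows that, on $\mathcal G$, the expected fraction missed by $[-r,r]^n$ is $O(1/r)$.

## 5 High-Dimensional Inputs

We return to Gaussian networks. Fix $L$ and $\alpha>0$, and suppose that $n\ge\alpha m$ and $\log n=o(m)$.

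Entire layers can now be inactive, so we must check that the regions we find are live. Suppose an input $x$ is chosen measurably from the layers before $\ell$ and the unordered pairs $\{\theta_i,-\theta_i\}$ in layer $\ell$. If no neuron of layer $\ell$ vanishes at $x$, then the signs at $x$ in layers $\ell,\dots,L$ are independent and fair. Hence
$$\mathbb P(\text{one of the layers }\ell,\dots,L\text{ is inactive at }x)\le L2^{-m}.\tag{11}$$

**Proposition 15.** *If $L\ge2$, then $R_f\ge e^{cm}$ w.h.p.*

*Proof.* If $n\le0.6m$, apply Proposition 13 with $r=\nu\ge e^{cm}$. Choose an interior point of a remote chamber using only the unoriented first-layer hyperplanes. By (11), its activation region is live w.h.p. Thus $R_f\ge r/\sqrt n$, which suffices.

Now let $n>0.6m$. View the second layer as $m$ affine forms $\langle a_i,y\rangle+b_i$ on $\mathbb R^m$. Put $k=\lfloor m/100\rfloor$, and let $G$ have rows $a_1,\dots,a_k$.

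*Step 1: many separated positive directions.* Two uniformly random $3k$-subsets of $[m]$ share at most $0.09k$ elements on average. By Hoeffding's inequality, there is a family of $e^{cm}$ such subsets with pairwise intersections of size at most $k/2$.

By Wendel's formula, the columns of $G$ indexed by any one of these subsets contain $0$ in their convex hull with probability $1-o(1)$. So w.h.p. this happens for at least half of the family. Carathéodory's theorem and general position then give $\nu\ge e^{cm}$ nonnegative unit vectors $u_D\in\ker G$. Their supports $D$ have size $k+1$ and satisfy $|D\setminus D'|\ge k/2$ for $D\ne D'$.

For a fixed set $D$ of size $k+1$, the line $\ker G\cap\mathbb R^D$ is uniformly distributed. The probability that $\lceil k/2\rceil$ prescribed coordinates of its unit vector have norm at most $\eta$ is at most $(C\eta)^{k/2}$. Take a union bound over at most $4^m$ choices, with $\eta$ a small constant. It follows that w.h.p. $|u_D\wedge u_{D'}|\ge\eta$ for all our pairs.

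*Step 2: a remote chamber meeting the positive orthant.* Condition on the first $k$ forms. They vanish on a line $y_D+\mathbb Ru_D\subset\mathbb R^D$, with $y_D\perp u_D$. For $i>k$, the event
$$0<\langle a_i,u_D\rangle\le1/\nu,\qquad\langle a_i,y_D\rangle+b_i\le-1$$
has probability at least $c/\nu$. By Lemma 12, each row independently satisfies it for some $D$ with probability at least $c$. So w.h.p. some row does.

That row cuts the line at $v=y_D+su_D$ with $s\ge\nu$. Consider the cone (10) at $v$ in $\mathbb R^D$. Pairing $v=\sum_j\beta_ja_j|_D$ with $u_D$ gives $s=\beta_i\langle a_i,u_D\rangle$, so $\beta_i>0$. The cone therefore contains the half-line $v+\mathbb R_{\ge0}u_D$, which eventually enters the open positive orthant of $\mathbb R^D$.

Hence the second-layer arrangement in $\mathbb R^D$ has a chamber at distance at least $\nu$ with a strictly positive interior point $y$. The existence of such a pair $(D,y)$ depends only on the unoriented second-layer hyperplanes. Choose one as a measurable function of them.

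*Step 3: lifting to the input space.* The first layer is independent of $(D,y)$. Its weight rows indexed by $D$ are linearly independent, with a common kernel of dimension at least $0.58m$. By Wendel's formula, w.h.p. this kernel contains a vector on which all other first-layer weight rows are negative. Solve for the coordinates in $D$ and add a large multiple of that vector. We obtain an input $x$ with $h^2(x,1)=(y,1)$ at which all first-layer neurons outside $D$ are negative.

By (11) with $\ell=2$, the activation region of $x$ is live w.h.p. The first layer maps this region into the closure of the remote chamber. Since $\|\Theta_1\|\le C\sqrt n$ w.h.p., every point $x'$ of the region satisfies $\nu\le Cn(1+\|x'\|_\infty)$. The result follows because $\log n=o(m)$. ∎

**Proposition 16.** *With high probability, $R_f\le e^{Cm}$.*

*Proof.* For disjoint $A,S\subseteq[N]$, let $F_{A,S}=\{x:z_S^A(x,1)=0\}$. Let $x$ be the Euclidean nearest point of an activation region, and let $A$ and $S$ be the sets of neurons that are positive and zero at $x$. Points of $F_{A,S}$ near $x$ have the same signs, so they lie in the region. Thus $x$ is also the nearest point of $F_{A,S}$. It suffices to find a point of norm $e^{O(m)}$ in every nonempty $F_{A,S}$.

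Fix $(A,S)$. Let $W_\ell^0$ consist of the weight rows of layer $\ell$ indexed by $S$. Let $W_\ell^+$ be $\sqrt{2/m}$ times the weight matrix, with rows outside $A$ set to zero. Define
$$V_1=\mathbb R^n,\qquad U_\ell=V_\ell\cap\ker W_\ell^0,\qquad V_{\ell+1}=W_\ell^+U_\ell .$$
Each of $W_\ell^0|_{V_\ell}$ and $W_\ell^+|_{U_\ell}$ uses rows independent of its domain. It is therefore conditionally Gaussian, up to scaling and zero rows.

Put $Z=4^N$. By Edelman's bound for a maximal square submatrix, one of these maps has a nonzero singular value below $1/Z$ with probability at most $Cm/Z$. There are $3^N$ pairs $(A,S)$, so w.h.p. this never happens. Also, w.h.p. $\|\Theta_\ell\|\le Z$ for all $\ell$.

By induction, each $v\in V_\ell$ is then produced, under the pattern $A$, by an input displacement of norm at most $Z^{\ell-1}|v|$ that preserves the equations from earlier layers.

Suppose $F_{A,S}\ne\varnothing$. Start with $x_0=0$, and assume that $x_{\ell-1}$ solves the equations from layers before $\ell$. Its residual in layer $\ell$ has norm at most $CZ^\ell(1+|x_{\ell-1}|)$. Since the system is solvable, this residual lies in $W_\ell^0V_\ell$. Cancel it with a vector of $V_\ell$ at most $Z$ times as long, and lift that vector to the input. This gives a solution $x_\ell$ through layer $\ell$ with
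$$1+|x_\ell|\le CZ^{2\ell}(1+|x_{\ell-1}|).$$
Hence $x_L\in F_{A,S}$ has norm $e^{O(m)}$. ∎

**Theorem 17** (Depth dichotomy). *Let $f$ be a Gaussian network of fixed depth $L$, with $\log n=o(m)$. The following hold w.h.p.*

(a) *If $L=1$ and $n\ge2m$, then $\mathcal N_f=2^m$ and $R_f\le2$.*

(b) *If $L\ge2$ and $n\ge\alpha m$ for a fixed $\alpha>0$, then $R_f$ and $\mathcal N_f$ both lie in $[e^{cm},e^{Cm}]$.*

(c) *If $L\ge2$, then, with no further condition on $n$,*
$$\mathcal N_f^{\,c}\le R_f\le\mathcal N_f^{\,C},$$
*where $c$ and $C$ depend only on $L$.*

*Proof.* (a) The weight matrix has rank $m$, so all $2^m$ patterns occur, and they have distinct gradients. Every region contains the least-norm common zero of the neurons. Its squared norm has the law of $\chi^2_m/\chi^2_{n-m+1}$, with independent numerator and denominator. This is at most $4$ w.h.p.

(b) Propositions 15 and 16 bound $R_f$, and $\mathcal N_f\le2^N$. The first layer has $\sum_{j\le n}\binom mj\ge e^{cm}$ chambers, and it is inactive on at most one. Choose an interior point in each. The expected fraction of these points with an inactive later layer is at most $L2^{-m}$. So w.h.p. at least half lie in live regions.

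(c) Choose $\alpha$ small enough that, for $n\le\alpha m$, the constants of Theorem 14 satisfy $cm/n\ge(m/n)^{1/2}$ and $Cm/n\le(m/n)^2$. In that range, apply Theorem 14 with $\tau=(m/n)^{n/4}$. For $n>\alpha m$, apply (b). ∎

Finally, let $f=\varphi\oslash\psi$ be a tropical representation, so that $f=\varphi-\psi$ with $\varphi$ and $\psi$ maxima of finitely many affine functions. Lezeau et al. (2024) associate a Hoffman constant $H(\varphi,\psi)$ with it and prove
$$R_f\le H(\varphi,\psi)\,\max\{\varphi(0)-\check\varphi(0),\ \psi(0)-\check\psi(0)\},\tag{12}$$
where the check replaces the maximum by a minimum.

**Corollary 18.** *With the probabilities stated in Theorems 14 and 17(b), the right side of (12) is at least $\tau^{-1}(cm/n)^n$ and $e^{cm}$, respectively, simultaneously for all tropical representations of $f$.*

*Proof.* The left side of (12) does not depend on the representation. ∎

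## 6 Discussion

The effective radius was introduced to reduce the study of all linear regions to a bounded problem. Our results measure the cost of this reduction. In fixed dimension, Theorem 9 gives a box without any computation on the weights: half-width $\kappa\binom Nn/\log\frac1{1-\varepsilon}$ succeeds with limiting probability $1-\varepsilon$, and no smaller multiple of $\binom Nn$ does. For deep networks with high-dimensional inputs, the box is exponentially large. Pruning or changing the tropical representation cannot avoid this.

**Limitations.** Depth is fixed throughout, and the limit law requires centered Gaussian parameters and fixed input dimension. Theorem 14 leaves a gap of $C^n$, and it covers trained networks only after noise is added. Theorem 17 establishes exponential growth but does not identify the rate.

**Future Directions.** It remains to find that rate when $n$ is proportional to $m$, and to decide whether it equals the growth rate of $\mathcal N_f$. It is also open whether the Fréchet law survives gradient descent without added noise, and what replaces it for maxout and other tropical activations.
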